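# Normal Approximation and Explosion in Network Models with Unbounded Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for strategic network formation usually truncates degrees and common-neighbor counts before they enter payoffs. We ask what happens without truncation. Nodes lie in $\mathbb R^d$. The surplus of a link is linear in these two statistics with nonnegative coefficients, falls as the $a$th power of distance, and has an i.i.d. shock with full support and exponential tails. If $a>d$, every pairwise stable network is sparse. If $a<d$ and the degree coefficient is positive, the complete network is the only pairwise stable network with probability approaching one. If $a=d$, an explicit index $b$ gives a sharp threshold. All equilibria are sparse when $b<1$. When $b>1$ and the degree coefficient is positive, all of them contain a clique on a positive fraction of the nodes.

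Under a variance condition that we verify for the average degree, we prove a central limit theorem for the least and greatest equilibria. It holds when $a\ge d$ and the coefficients are small, and throughout the sparse region above when $d=1$. With no degree effect and a small common-neighbor coefficient, it holds for the least equilibrium at every $a$.

## 1 Introduction

Popularity and transitivity are the two leading externalities in empirical models of network formation. The first is measured by the degrees of the linking nodes, and the second by their number of common neighbors. Leung and Moon (2026), henceforth LM, prove a central limit theorem (CLT) for a single large network with such externalities. Their Example 2, adapted from Sheng (2020), enters both statistics linearly. Their assumptions exclude it unless the statistics are truncated or distant links are forbidden, and they note that other large-network theory has the same limitation.

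We ask whether truncation is only a convenience of the proofs. The answer depends on how the exponent $a$ of the distance cost compares with the dimension $d$ of the space. A link of length $r$ costs $r^a$, while a node linked to everyone within distance $r$ has degree of order $r^d$. The model in LM's Example 2 has $a=1$. Their simulations use a quadratic cost in the plane, which is the borderline case $a=d$.

Our first contribution, in the model of Section 2, is to locate the boundary between sparse and dense equilibria for nonnegative externalities. For $a>d$ all equilibria are sparse, however strong the externalities are. For $a<d$ any fixed positive popularity effect produces the complete network, and the critical size of the effect is of order $(\log n)^{a/d-1}$. For $a=d$ there is an explicit threshold that does not involve the intercept or the shock distribution. Given a positive popularity effect, it does not involve equilibrium selection either: below it all equilibria are sparse, and above it all are dense. The last claim is the hardest, because it requires showing that the edge of a dense region can never stall.

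Our second contribution is a CLT without truncation, for the least and greatest equilibria. It covers weak externalities when $a\ge d$, and all parameters on the sparse side of the threshold when $d=1$. For the least equilibrium it also covers weak transitivity without popularity at every $a$. LM's branching process argument does not apply, since no pair of nodes is robustly unlinked. We verify their high-level stabilization condition by a geometric argument.

LM's theorem builds on Penrose and Yukich (2005) and Penrose (2007). Among recent papers that allow raw common-neighbor counts, Gao and Li (2026) give finite-sample inference without restricting or characterizing network density. Dano, Graham, and Sbai Sassi (2026) study a dynamic model and obtain consistent estimation in an example that forbids distant links. Degeneracy caused by star and triangle terms is well known in nonspatial exponential random graph models (Strauss, 1986; Chatterjee and Diaconis, 2013).

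Growth from a rare seed is the mechanism that Aizenman and Lebowitz (1988) found in bootstrap percolation. Falgas-Ravry and Sarkar (2021) study it for an infection on a fixed random geometric graph, whereas here the graph itself grows. Our linking rule also resembles the degree-sum closure of Bondy and Chvátal (1976) and the cumulative merging of Ménard and Singh (2016). We are not aware of an earlier sparse–dense threshold for the present model.

Section 2 presents the model, Section 3 the thresholds, and Section 4 the CLT. Section 5 concludes. Proofs are in the appendices.

We identify an undirected network with its set of links. The set of nodes within path distance $K$ of $i$ is $\mathcal N_A(i,K)$. Distances are Euclidean, $B(y,r)$ is a closed ball, and $|\cdot|$ denotes cardinality or Lebesgue measure. Positive constants $c,C$ may change from line to line. We abbreviate "with probability approaching one" by w.p.a.1.

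## 2 Model

Nodes $1,\dots,n$ have positions $X_i\in\mathbb R^d$. As in LM, fix $\kappa>0$ and let $r_n=(\kappa/n)^{1/d}$. Put $Y_i=r_n^{-1}X_i$ and $\delta_{ij}=\|Y_i-Y_j\|$, which we call the *length* of the pair $ij$. Let $k_i(A)$ be the degree of $i$ and $k_{ij}(A)$ the number of common neighbors of $i$ and $j$. The joint surplus is
$$V_{ij}(A)=\zeta_{ij}-\delta_{ij}^a+\gamma_1\big(k_i(A)+k_j(A)\big)+\gamma_2k_{ij}(A).\tag{1}$$
The intercept is absorbed in $\zeta_{ij}$, and the coefficient on distance is normalized to one. A network $A$ is an *equilibrium*, or pairwise stable, if $A=T(A)$, where $T(A)=\{ij:V_{ij}(A)>0\}$. The following assumption is maintained throughout.

**Assumption 1 (Primitives).**

(a) Positions are i.i.d. with a bounded, lower semicontinuous density $f$ of bounded support.

(b) The shocks $\zeta_{ij}=\zeta_{ji}$ are i.i.d. and independent of positions. Their distribution function is continuous and strictly increasing on $\mathbb R$, and $P(|\zeta_{ij}|>t)\le Ce^{-ct}$.

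(c) $a>0$ and $\gamma_1,\gamma_2\ge0$.

This allows uniform positions on an open cube and normal or logistic shocks. Parameters do not depend on $n$, except in Theorem 3(a)–(b).

Call $\chi_{ij}=\delta_{ij}^a-\zeta_{ij}$ the *net cost* of $ij$. The pair is *robust* if $\chi_{ij}<0$, in which case it is linked in every equilibrium. Otherwise it is *non-robust*.

The map $T$ is monotone, so there are a least equilibrium $\underline A$ and a greatest equilibrium $\overline A$ (see Miyauchi, 2016). The first is the limit of best responses $T^m(\emptyset)$ from the empty network. The second contains every *self-supporting* network, meaning every $A$ with $A\subseteq T(A)$. Both grow when shocks or coefficients increase and when nodes are added.

Let $\rho=\kappa\sup f$, the peak intensity of scaled positions. Let $\omega$ be the volume of the unit ball, and $\ell$ the volume of the intersection of two unit balls with centers at distance one. Define
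$$b=\rho\,(2\omega\gamma_1+\ell\gamma_2).$$
Where the intensity is $\rho$, linking all pairs within a large distance $r$ gives a pair of length $r$ an externality of about $br^d$.

**Example 1.** On the line, $b=\rho(4\gamma_1+\gamma_2)$. In the plane, $b=\rho\big(2\pi\gamma_1+(2\pi/3-\sqrt3/2)\gamma_2\big)$.

## 3 Sparsity and Explosion

### 3.1 Main Results

The sparse region is
$$a>d,\qquad\text{or}\qquad a=d\ \text{ and }\ b<1.\tag{S}$$

**Theorem 1.** *Under (S), $P(k_1(\overline A)>t)\le Ce^{-ct}$ for all $n$ and $t$. Hence, under any equilibrium selection, the expected degree is bounded and the maximum degree is $O_p(\log n)$.*

*Proof.* See Appendix A.

**Theorem 2.** *Suppose $a=d$ and $b>1$. There is $c>0$ such that the following hold w.p.a.1.*

*(a) $\overline A$ has at least $cn^2$ links.*

*(b) If $\gamma_1>0$, every equilibrium contains a clique on at least $cn$ nodes.*

*Proof.* See Appendix B.

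**Theorem 3.** *Suppose $a<d$. There are constants $c_0,M>0$ such that the following hold w.p.a.1. In (a) and (b) the coefficients may depend on $n$.*

*(a) If $\gamma_1\ge M(\log n)^{a/d-1}$, the complete network is the only equilibrium.*

*(b) If $\gamma_1+\gamma_2\le c_0(\log n)^{a/d-1}$, the maximum degree of $\underline A$ is at most $C\log n$.*

*(c) If $\gamma_1+\gamma_2$ is fixed and positive, the complete network is an equilibrium.*

*Proof.* See Appendix C.

**Remark 1.** The condition $\gamma_1>0$ in Theorem 2(b) cannot be dropped. If $\gamma_1=0$, a non-robust link needs a common neighbor, so $\underline A$ has the same components as the network of robust pairs. If also $\rho\omega E[\max(\zeta_{12},0)^{d/a}]<1$, counting paths shows that their expected size is bounded, whatever $\gamma_2$ is. An arbitrarily small popularity effect can therefore destroy all sparse equilibria.

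**Remark 2.** Theorems 1–3 remain true if a uniformly bounded covariate index is added to (1). The extremal equilibria then lie between those of two models with shifted intercepts.

### 3.2 Method of Proof

Theorem 1 uses a maximum principle. Under (S), a long link can rarely be sustained by links of at most about its own length. It must then be adjacent to a distinctly longer link, and such a chain has to end.

Theorem 2(b) has three steps.

**Step 1.** For $a=d$ the continuum version of the game is invariant under dilations. When $b>1$ its potential is positive on a large region. Pruning then yields a bounded self-supporting network in which every active point has degree bounded away from zero.

**Step 2.** We dilate the greatest self-supporting network in a ball until it first fails to fit inside a given equilibrium. This adapts the sliding method of Berestycki and Nirenberg (1991). Popularity gives a boundary point some short links, and contracted copies of the network carry it continuously to all its other links. So the failure never occurs.

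**Step 3.** By compactness, a clique on a ball generates a clique on the doubled ball in a fixed number of rounds. In the random model this fails with probability exponentially small in the volume, so a seed of constant size can grow to order $n$.

## 4 CLT without Truncation

**Assumption 2 (Node Statistics).** For a fixed $K$, the vector $\psi_i$ is a function of the isomorphism class of the subnetwork on $\mathcal N_A(i,K)$ rooted at $i$, and $\|\psi_i\|\le C|\mathcal N_A(i,K)|^C$.

This covers degrees, clustering coefficients, and connected subnetwork counts. Let $\Sigma_n=n^{-1}\mathrm{Var}(\sum_i\psi_i)$.

**Theorem 4.** *There is $\gamma_0>0$, depending only on $d,a,\rho$ and the shock distribution, with the following property. Suppose that Assumption 2 holds, together with one of:*

*(a) $a\ge d$, $\gamma_1+\gamma_2\le\gamma_0$, and the observed network is $\underline A$ or $\overline A$;*

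*(b) $\gamma_1=0$, $\gamma_2\le\gamma_0$, and the observed network is $\underline A$;*

*(c) $d=1$, (S) holds, and the observed network is $\underline A$ or $\overline A$.*

*Then $\sup_n\|\Sigma_n\|<\infty$. If $\liminf_n\lambda_{\min}(\Sigma_n)>0$, then*
$$\Sigma_n^{-1/2}\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-E\psi_i)\xrightarrow{d}N(0,I).$$
*The eigenvalue condition holds when $\psi_i$ is the degree.*

*Proof.* See Appendix D.

Case (b) separates the two externalities. For $a<d$, weak transitivity makes the complete network stable, yet best responses from the empty network stop at a sparse network with normal moments. The reason is that $k_{ij}$ is bounded by the *smaller* of the two degrees, so a hub cannot recruit an ordinary node.

Setting $a=1$ gives the following description of LM's Example 2 without covariates.

**Corollary 1.** *Let $a=1$ and $\gamma_1>0$.*

*(a) If $d\ge2$, the complete network is the only equilibrium w.p.a.1.*

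*(b) If $d=1$ and $\rho(4\gamma_1+\gamma_2)>1$, every equilibrium contains a clique on order $n$ nodes w.p.a.1.*

*(c) If $d=1$ and $\rho(4\gamma_1+\gamma_2)<1$, the average degree of each extremal equilibrium is asymptotically normal at rate $\sqrt n$.*

## 5 Conclusion

Truncation is a substantive restriction. With a positive popularity effect and $a<d$, or $a=d$ and $b>1$, it creates sparse equilibria that the untruncated model does not have. In the cases of Theorem 4 it is unnecessary. We have not treated the boundary $a=d$, $b=1$. We also do not know whether the CLT holds on all of (S) when $d\ge2$.

## Appendix A. Proof of Theorem 1

Fix $\rho_+\in(\rho,2\rho]$, with $b\rho_+/\rho<1$ if $a=d$ and $b<1$. A *reference population* is a finite Poisson process of scaled positions with intensity at most $\rho_+$, together with at most four nodes at fixed positions. Its shocks are i.i.d. as in Assumption 1.

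An event is *increasing* if it is preserved when nodes are added. A Poisson variable with integer mean $m$ is at least $m$ with probability at least $1/2$. This gives the following comparison.

> **(P)** Consider $m\le n\rho_+/\rho$ i.i.d. nodes and at most four fixed nodes. An increasing event has probability at most twice its supremum over reference populations.

Expected numbers of nodes or pairs with a given property are computed by the Mecke formula (Last and Penrose, 2017). We repeatedly use that a Poisson variable with mean $O(t)$ deviates from its mean by $\sigma t$ with probability at most $2e^{-ct}$, for fixed $\sigma>0$.

Let $N(\cdot)$ count the nodes in a set, and fix a small $\epsilon\in(0,1]$. For a pair $ij$ of length $u$, put $B_i=B(Y_i,(1+\epsilon)u)$ and define $B_j$ likewise. Call the pair *exceptional* if
$$\zeta_{ij}+\gamma_1\big(N(B_i)+N(B_j)\big)+\gamma_2N(B_i\cap B_j)>u^a.\tag{2}$$
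Let $\Lambda=2+1/\epsilon$. Let $E(y,r,r')$ be the event that some exceptional pair of length $u\in[r,r')$ has both endpoints in $B(y,\Lambda u)$.

**Lemma A.1.** *Under (S), $\epsilon$ can be chosen so that, uniformly over $y$ and reference populations:*

*(a) $P(E(y,r,\infty))\le Ce^{-cr^a}$;*

*(b) if $\overline A$ has a link of length $u\ge r$ with an endpoint in $B(y,u)$, then $E(y,r,\infty)$ occurs.*

*Proof.* (a) Given the two endpoints, the counting terms in (2) have total mean at most
$$\rho_+u^d\big(2\omega\gamma_1(1+\epsilon)^d+\ell_\epsilon\gamma_2\big)+C,$$
where $\ell_\epsilon\downarrow\ell$ as $\epsilon\downarrow0$. By (S), for some $\epsilon,\sigma>0$ this is at most $(1-\sigma)u^a$ for all large $u$. The Poisson and shock tail bounds show that (2) has probability at most $Ce^{-cu^a}$. The expected number of relevant pairs with $u\in[t,t+1)$ is thus at most $C(t+1)^{2d}e^{-ct^a}$. Sum over $t$.

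(b) Suppose a link $ij$ of $\overline A$ is not exceptional. If all neighbors of $i$ were in $B_i$ and all neighbors of $j$ in $B_j$, then $V_{ij}(\overline A)\le0$. So $i$ or $j$ has a link that is longer by a factor exceeding $1+\epsilon$. Repeating this, we reach an exceptional link, of length $u'\ge u$ say. The lengths along the chain sum to at most $(1+1/\epsilon)u'$, so its endpoints lie in $B(y,\Lambda u')$. ∎

*Proof of Theorem 1.* Fix $Y_1=y$ and let $r=(t/(4\rho\omega))^{1/d}$. If $k_1(\overline A)>t$, then node 1 has a link of length at least $r$, or $N(B(y,r))>t$. In a reference population these events have probabilities at most $Ce^{-ct^{a/d}}$ and $Ce^{-ct}$. Since $a\ge d$, (P) gives the result. ∎

## Appendix B. Proof of Theorem 2

Given $\rho'<\rho$, lower semicontinuity provides a ball $O$ on which $\kappa f\ge\rho''$ for some $\rho''>\rho'$. A Poisson variable with mean $n\rho'/\rho''$ is at most $n$ w.p.a.1. By thinning, the nodes therefore contain, w.p.a.1, a homogeneous Poisson process $\mathcal P$ of intensity $\rho'$ on $O_n=r_n^{-1}O$. This ball has radius of order $n^{1/d}$. Let $O_n'$ be the concentric ball of half the radius.

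Put $g_1=\rho'\gamma_1$ and $g_2=\rho'\gamma_2$. Since $b>1$, we can choose $\rho'$ so that
$$2\omega g_1+\ell g_2>1.\tag{3}$$

### B.1 The Continuum Game

A *relation* is a symmetric Borel set $R\subseteq\mathbb R^d\times\mathbb R^d$. Write $R_x=\{y:(x,y)\in R\}$ and
$$W(R;x,y)=g_1\big(|R_x|+|R_y|\big)+g_2|R_x\cap R_y|.$$
By Fatou's lemma, $W(R;\cdot)$ and $x\mapsto|R_x|$ are lower semicontinuous for open $R$ and upper semicontinuous for compact $R$. A similarity of ratio $\lambda$ multiplies both $W$ and $\|x-y\|^d$ by $\lambda^d$.

**Lemma B.1.** *Under (3), there are $\sigma>0$ and a bounded relation $R$ of positive measure such that, for all $(x,y)\in R$,*
$$W(R;x,y)\ge\|x-y\|^d+\sigma\qquad\text{and}\qquad|R_x|\ge\sigma.$$

*Proof.* Define the potential
$$\Phi(R)=g_1\int|R_x|^2dx+\frac{g_2}3\int_R|R_x\cap R_y|\,dx\,dy-\int_R\big(\|x-y\|^d+\sigma\big)dx\,dy.$$
Let $R'\subseteq R$. We have $|R_x|^2-|R'_x|^2\le2|R_x||R_x\setminus R_x'|$, and every triangle of $R$ missing from $R'$ has a side in $R\setminus R'$. Hence
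$$\Phi(R)-\Phi(R')\le\int_{R\setminus R'}\big(W(R;x,y)-\|x-y\|^d-\sigma\big)dx\,dy.\tag{4}$$

Let $R^0$ consist of the pairs in $B(0,L)$ at distance at most one. We have $\int_{\|v\|\le1}\|v\|^ddv=\omega/2$. Classifying ordered triangles by their longest side, their measure per unit volume tends to $3\ell\omega/2$ as $L\to\infty$. Thus
$$\frac{\Phi(R^0)}{|B(0,L)|}\to\frac\omega2\big(2\omega g_1+\ell g_2-1-2\sigma\big).$$

Obtain $R^{m+1}$ from $R^m$ by deleting every pair with $W(R^m;x,y)<\|x-y\|^d+\sigma$ or $\min(|R^m_x|,|R^m_y|)<\sigma$. Pairs of the first kind contribute negatively to (4). A point with $|R_x^m|<\sigma$ loses all its pairs at once, so pairs of the second kind have total measure at most $2\sigma|B(0,L)|$ over all rounds. On them the integrand is at most $(2g_1+g_2)\omega$. Therefore, for all $m$,
$$\Phi(R^m)\ge\Phi(R^0)-2\sigma(2g_1+g_2)\omega\,|B(0,L)|.$$
The right side is positive for small $\sigma$ and large $L$. By dominated convergence $R=\bigcap_mR^m$ has $\Phi(R)>0$, and hence positive measure. Both inequalities pass to the limit. ∎

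Let $\mathbb B$ be the open unit ball and $\overline{\mathbb B}$ its closure.

**Lemma B.2.** *Suppose (3) holds and $g_1>0$. Let $G$ be an open relation that contains $\mathbb B\times\mathbb B$ and every pair with $\|x-y\|^d<W(G;x,y)$. Then $G=\mathbb R^d\times\mathbb R^d$.*

*Proof.* Choose $g_1'\in(0,g_1)$ such that (3) holds for $(g_1',g_2)$, and define $W'$ with these coefficients. Call $R$ *supported* if $\|x-y\|^d\le W'(R;x,y)$ on $R$.

**The greatest supported relation.** Let $Q^0=\overline{\mathbb B}\times\overline{\mathbb B}$ and
$$Q^{m+1}=\{(x,y)\in Q^m:\|x-y\|^d\le W'(Q^m;x,y)\}.$$
These sets are compact by upper semicontinuity. Their intersection $Q$ is compact and supported, and it contains every supported relation in $Q^0$. Similarities preserve the property of being supported. So, for any similarity $\phi$ and any $\lambda>0$,
$$\phi\overline{\mathbb B}\subseteq\lambda\overline{\mathbb B}\quad\Longrightarrow\quad\phi Q\subseteq\lambda Q.\tag{5}$$

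We claim that, for some $\epsilon>0$,
$$|Q_x|\ge\epsilon\quad\text{for all }x\in\overline{\mathbb B}.\tag{6}$$
Take $R$ from Lemma B.1 for $(g_1',g_2)$, rescaled so that $\sup\{\|x\|:R_x\ne\emptyset\}=1$. Then $R\subseteq Q$. By upper semicontinuity, $|Q_x|\ge\sigma'>0$ at some point of the unit sphere. Applying (5) to orthogonal maps extends this to the whole sphere. Every $x\in\overline{\mathbb B}$ lies on the boundary of a ball of radius $1/2$ inside $\overline{\mathbb B}$, so (5) gives (6) with $\epsilon=2^{-d}\sigma'$.

By (6) and maximality, $Q$ contains all pairs in $Q^0$ with $\|x-y\|^d\le2g_1'\epsilon$. Hence $\lambda Q$ increases to the whole space as $\lambda\to\infty$.

**Sliding.** Let $\lambda^*=\sup\{\lambda:\lambda Q\subseteq G\}$, which is at least one. Suppose it is finite, and rescale $G$ so that $\lambda^*=1$. We will show that
$$|Q_x\setminus G_x|=0\quad\text{for all }x\in\overline{\mathbb B}.\tag{7}$$
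Given (7), every $(x,y)\in Q$ satisfies
$$W(G;x,y)\ge W(Q;x,y)\ge\|x-y\|^d+2(g_1-g_1')\epsilon,$$
so $Q\subseteq G$. As $Q$ is compact and $G$ is open, $\lambda Q\subseteq G$ for some $\lambda>1$. This contradiction proves the lemma.

To prove (7), fix $x$. For $t\in(0,1]$ let $Q(t)$ be the image of $Q$ under the contraction with center $x$ and ratio $t$. It is supported, and $|Q(t)_x|=t^d|Q_x|$. By (5), $Q(t)$ increases with $t$ to $Q(1)=Q$.

If $x\in\mathbb B$ and $t<1$, then (5) gives $Q(t)\subseteq\lambda Q\subseteq G$ with $\lambda=t+(1-t)\|x\|<1$. Letting $t\uparrow1$ proves (7) on $\mathbb B$.

Now let $\|x\|=1$, and put $\tau=\sup\{t\le1:|Q(t)_x\setminus G_x|=0\}$. Every $y\in\mathbb B$ has $|G_y|\ge\epsilon$. Hence $G_x$ contains all $y\in\mathbb B$ with $\|x-y\|^d<g_1\epsilon$, and so $\tau>0$.

Suppose $\tau<1$ and take $t\in(\tau,1]$. Then $|Q(t)_x\setminus G_x|\le(t^d-\tau^d)|Q_x|$. For $y\in Q(t)_x\cap\mathbb B$ we already know that $|Q(t)_y\setminus G_y|=0$. Therefore
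$$W(G;x,y)\ge\|x-y\|^d+\big[(g_1-g_1')t^d-(g_1+g_2)(t^d-\tau^d)\big]|Q_x|.$$
The bracket is positive for $t$ close to $\tau$. Then $Q(t)_x\cap\mathbb B\subseteq G_x$, contrary to the definition of $\tau$. So $\tau=1$, which gives (7). ∎

**Lemma B.3.** *Suppose (3) holds and $g_1>0$. There are bounded relations $\mathbb B\times\mathbb B=G^0\subseteq\dots\subseteq G^q$ such that $G^q\supseteq2\overline{\mathbb B}\times2\overline{\mathbb B}$ and*
$$W(G^m;x,y)\ge\|x-y\|^d+1/q\quad\text{on }G^{m+1}\setminus G^m.$$

*Proof.* Define
$$G^{m+1}=G^m\cup\{(x,y):\|x-y\|^d+1/(m+1)<W(G^m;x,y)\}.$$
By induction each $G^m$ is open. It is also bounded, because a new pair has bounded length and an endpoint with nonempty section. By monotone convergence $\bigcup_mG^m$ satisfies the hypotheses of Lemma B.2, so it is the whole space. Compactness gives $q$. ∎

### B.2 The Random Network

Let $R[y,L]$ be the network on $\mathcal P$ that links $i\neq j$ when $\big(L^{-1}(Y_i-y),L^{-1}(Y_j-y)\big)\in R$.

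**Lemma B.4.** *Let $R,R'\subseteq B(0,\Gamma)^2$ be relations with $W(R;x,x')\ge\|x-x'\|^d+\sigma$ on $R'$, where $\sigma>0$. If $L\ge1$ and $B(y,\Gamma L)\subseteq O_n$, then $R'[y,L]\subseteq T(R[y,L])$ with probability at least $1-Ce^{-cL^d}$.*

*Proof.* The expected number of links of $R'[y,L]$ is $O(L^{2d})$. Condition on the endpoints $i,j$ of one of them. Its externality under $R[y,L]$ is at least a nonnegative combination of three Poisson counts. These have means $O(L^d)$, and the combination has mean at least $\delta_{ij}^d+\sigma L^d$. So $V_{ij}\le0$ requires the combination or the shock to fall short by $\sigma L^d/2$. This has probability at most $Ce^{-cL^d}$. ∎

*Proof of Theorem 2.* (a) Apply Lemma B.4 with $R'=R$ from Lemma B.1, $y$ the center of $O_n$, and $L$ a small multiple of $n^{1/d}$. Then $R[y,L]$ is self-supporting w.p.a.1, and so lies in $\overline A$. Its number of links has mean of order $n^2$ and variance $O(n^3)$.

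(b) Take $\Gamma$ with $G^q\subseteq B(0,\Gamma)^2$. Let $D(y,L)$ be the event that $(G^{m+1}\setminus G^m)[y,L]\subseteq T(G^m[y,L])$ for all $m<q$. It depends only on nodes in $B(y,\Gamma L)$, and it fails with probability at most $Ce^{-cL^d}$. On this event, any equilibrium in which $\mathcal P\cap B(y,L)$ is a clique also has $\mathcal P\cap B(y,2L)$ as a clique.

Let $L_j=2^jL_0$, and let $J$ be the first index with $L_J\ge(\log n)^2$. Choose order $n/(\log n)^{2d}$ points $y\in O_n'$ whose balls $B(y,\Gamma L_J)$ are disjoint. Call $y$ a *seed* if $D(y,L_j)$ holds for all $j<J$ and all pairs of $\mathcal P$ in $B(y,L_0)$ have shocks above $(2L_0)^d$.

Fix $L_0$ large. With probability at least $1/2$, all these events $D(y,L_j)$ hold and $\mathcal P\cap B(y,L_0)$ has at most $2\rho'\omega L_0^d$ nodes. Given positions, both requirements for a seed are increasing in the shocks. By the Harris (1960) inequality, $y$ is a seed with probability bounded below uniformly in $n$. These events are independent across the chosen points, so a seed exists w.p.a.1.

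By a union bound, w.p.a.1 the event $D(y,L_j)$ holds for every chosen $y$ and every $j\ge J$ with $B(y,\Gamma L_j)\subseteq O_n$. The pairs in a seed's initial ball are robust. Every equilibrium therefore contains a clique on the points of $\mathcal P$ in a ball of radius $cn^{1/d}$ around the seed. Another union bound shows that all such balls contain order $n$ points w.p.a.1. ∎

## Appendix C. Proof of Theorem 3

We have $\max_{ij}\chi_{ij}=O_p(n^{a/d}+\log n)$, which proves (c).

For (b), let $t=(\log n)^{a/d}$ and $G=\{ij:\chi_{ij}<t\}$. Given its position, a node's degree in $G$ is binomial with mean at most $\rho\omega E[\max(\zeta_{12}+t,0)^{d/a}]=O(\log n)$. So all degrees in $G$ are at most $C\log n$ w.p.a.1. For small $c_0$ we have $(2\gamma_1+\gamma_2)C\log n\le t$. Then $T(G)\subseteq G$, and hence $\underline A\subseteq G$.

For (a), let $g=M(\log n)^{a/d-1}$ with $M\ge1$. Take $\mathcal P,O_n,O_n'$ as in Appendix B with $\rho'=\rho/2$, and let $R_n$ be the radius of $O_n'$. In any equilibrium, $i$ is linked to every $j$ with $\chi_{ij}<gk_i$. The constants below do not depend on $M$.

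**Hubs link to everyone.** There are $c_1,C_1$ such that, with $u=(C_1\log n)^{1/d}$, the following holds w.p.a.1. For every $i\in\mathcal P\cap O_n'$ and $r\in[u,R_n]$, at least $c_1r^d$ nodes $j$ have $\delta_{ij}\le r$ and $\zeta_{ij}>0$. This follows from the Poisson tail bound and a union bound over nodes and dyadic $r$.

Put $m_*=u^a/g=C_1^{a/d}M^{-1}\log n$. In a given equilibrium, call $i\in\mathcal P\cap O_n'$ a *hub* if $k_i\ge m_*$. For a hub let $r=(gk_i)^{1/a}$, so that $r\ge u$. If $r\le R_n$, then $r^a/g=k_i\ge c_1r^d$. This gives $g\le u^{a-d}/c_1$, which is false for large $M$. So $r>R_n$ and $k_i\ge c_1R_n^d$, which is of order $n$. W.p.a.1, $gk_i$ then exceeds every net cost, and $i$ is linked to all nodes.

If there are at least $m_*$ hubs, all nodes have degree at least $m_*$. Then all of the order $n$ nodes in $\mathcal P\cap O_n'$ are hubs. Every degree is therefore of order $n$, and the network is complete.

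**There are enough hubs.** Choose $J$ with $u\le2^J<2u$, and order $n/\log n$ disjoint balls $B(y,2^{J+1})$ in $O_n'$. Call such a ball *good* if two conditions hold for the nodes of $\mathcal P$:

- $B(y,1)$ contains a node. Let $i$ be the one nearest $y$.
- For $j=0,\dots,J$, the shell $B(y,2^{j+1})\setminus B(y,2^j)$ contains at least $m_j=\lceil2^{(j+3)a}/g\rceil$ nodes $l$ with $\zeta_{il}>3^a$.

Those nodes in shell $0$ are robustly linked to $i$. If those in shell $j$ are linked to $i$, then $gk_i\ge2^{(j+3)a}$, so those in shell $j+1$ are linked to $i$ as well. Hence $i$ is a hub in every equilibrium.

Given $i$, the shell counts are independent Poisson variables with means $\mu_j=c2^{jd}$. Since $m!\le m^m$,
$$P(\mathrm{Poisson}(\mu)\ge m)\ge\exp\{-m-m\log^+(m/\mu)\}.$$
For large $n$ we have $m_j\le Cm_*2^{-(J-j)a}$ and $m_j/\mu_j\le C2^{(J-j)(d-a)}$. Summing the exponents, a ball is good with probability at least $ce^{-Cm_*}$. This exceeds $cn^{-1/2}$ for large $M$. The balls are independent, so w.p.a.1 more than $m_*$ of them are good. ∎

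## Appendix D. Proof of Theorem 4

Let $A(H)$ be the selected extremal equilibrium when only the nodes in $H$ are present, and let $\psi_1(H)$ be the resulting statistic. Write $A$ for the equilibrium of the whole population. The *radius of stabilization* $\mathbf R_1$ is the least integer $r$ such that $\psi_1$ is unchanged whenever the population is restricted to a region containing $B(Y_1,r)$.

We use Theorem 1 of LM, whose Assumptions 5 and 6 are implied by the following hypotheses.

> Let positions be i.i.d. with a bounded density of bounded support, and let shocks be i.i.d. and independent of them. Let the selection rule and the statistic be unaffected by relabeling nodes and by translating scaled positions. Consider populations of $m\in((1-\epsilon)n,(1+\epsilon)n)$ or Poisson$(n)$ random nodes, plus one to four nodes at fixed positions, among them node 1. Suppose there are $\epsilon,\eta>0$ and $p>2$ such that, uniformly over these populations for large $n$, $P(\mathbf R_1>w)\le Ce^{-cw^\eta}$ and $E\|\psi_1(H)\|^p\le C$. Here $H$ is the population intersected with any fixed set of labels containing 1. Then $\sup_n\|\Sigma_n\|<\infty$, and the CLT holds if $\liminf_n\lambda_{\min}(\Sigma_n)>0$.

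### D.1 Insulated Sets

Call a set of nodes $S$ *insulated* if no non-robust link of $A$ joins it to its complement. Let $S^+$ be $S$ together with its robust neighbors. This is the analog of LM's strategic neighborhood.

**Lemma D.1.** *If $S$ is insulated and $H\supseteq S^+$, then $A(H)$ and $A$ have the same links at the nodes of $S$.*

*Proof.* We have $A(H)\subseteq A$, and $V_{ij}$ depends only on the links at $i$ and $j$. For the greatest equilibrium, the links of $A$ that touch $S$ form a self-supporting network on $H$, so they belong to $A(H)$.

For the least equilibrium, run best responses from the empty network in both populations. After each round, the links leaving $S$ are exactly the robust ones in both. By induction the links inside $S$ also agree. ∎

### D.2 Weak Externalities

We cover all non-robust links by a random union of balls that does not depend on $\gamma_1,\gamma_2$. In this subsection reference populations may have intensity up to $2\rho$.

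Let $K_0=4\rho\omega+4$, $s_0\ge1$, and $\epsilon_0\in(0,1/2]$. For $s\in\{s_0,2s_0,4s_0,\dots\}$, call node $i$ *$s$-irregular* if one of the following holds:

1. At least $K_0s^d$ other nodes lie within distance $s$ of $Y_i$.
2. Some $j$ has $s<\delta_{ij}\le2s$ and $\zeta_{ij}>s^a/2$.
3. $s=s_0$, and some $j$ has $\delta_{ij}\le s_0$ and $0\le\chi_{ij}<\epsilon_0$.

A node is *regular* if it is not $s$-irregular for any $s$. Let $\mathcal U$ be the union of the balls $B(Y_i,4s)$ over all $s$ and all $s$-irregular $i$. It grows when nodes are added.

**Lemma D.2.** *There are $s_0,\epsilon_0,\eta>0$ with the following property. For each fixed $w$, uniformly over $y$ and reference populations, the probability that a connected component of $\mathcal U$ meets $B(y,wL)$ and has diameter above $L$ is at most $Ce^{-cL^\eta}$.*

*Proof.* We use a multiscale argument of the kind in Gouéré (2008). Let $\nu=\min(a,1)$. In a ball of radius $O(s)$, the expected number of nodes satisfying condition 1 or 2 at scale $s$ is at most $Ce^{-cs^\nu}$. The constants do not depend on $s_0$ or $\epsilon_0$.

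Put $L_0=4s_0$. For $L\ge L_0$, let $q(L)$ be the supremum probability that a ball of $\mathcal U$ with radius above $L$ meets $B(y,40L)$. Summing over scales gives $q(L)\le Ce^{-cL^\nu}$.

Let $\mathcal U_L$ be the union of the balls with radius at most $L$. Let $p(L)$ be the supremum probability of a *crossing* at $(y,L)$, meaning a path in $\mathcal U_L$ from $B(y,L)$ to the boundary of $B(y,2L)$. This event depends only on nodes in $B(y,4L)$.

Consider a crossing at $(y,20L)$. Outside an event of probability at most $q(L)$, it can be taken to lie in $\mathcal U_L$. It meets the spheres of radii $25L$ and $35L$ about $y$. Cover each sphere by boundedly many balls of radius $L$ centered on it. We obtain crossings at $(y_1,L)$ and $(y_2,L)$ for two of these centers with $\|y_1-y_2\|\ge10L$. Such crossings are independent, so for a constant $C_d$,
$$p(20L)\le C_d\,p(L)^2+q(L).$$

Let $L_j=20^jL_0$, $v_j=2C_dp(L_j)$, and $\lambda=\min(2,20^\nu)$. For large $s_0$ we have $2C_dq(L_j)\le\frac12e^{-\lambda^{j+1}}$ for all $j\ge0$.

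A crossing at $(y,L_0)$ requires an $s_0$-irregular node in $B(y,3L_0)$. Conditions 1 and 2 are unlikely when $s_0$ is large. Given $s_0$, condition 3 is unlikely when $\epsilon_0$ is small, because the shock distribution function is uniformly continuous. We can thus arrange $v_0\le e^{-1}$. Induction gives $v_j\le e^{-\lambda^j}$.

Finally, for large $L$ choose $j$ with $5L_j\le L<100L_j$, and cover $B(y,wL)$ by boundedly many balls of radius $L_j$. A component of diameter above $L$ that meets one of them leaves the doubled ball. This has probability at most $p(L_j)+q(L_j)$. ∎

Fix these $s_0,\epsilon_0$, and let $\gamma_0=\epsilon_0/(2K_0(2s_0)^d)$. Write $\gamma=2\gamma_1+\gamma_2$. The externality of $ij$ is at most $\gamma\max(k_i,k_j)$. In cases (a) and (b),
$$\gamma K_0(2s_0)^d\le\epsilon_0.\tag{8}$$

**Lemma D.3.** *In cases (a) and (b), every link of $A$ that is non-robust or longer than $s_0$ has both endpoints in one component of $\mathcal U$.*

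*Proof.* **Case (a).** Give a link the scale $s_0$ if its length is at most $2s_0$. Otherwise give it the scale $s$ for which its length lies in $(s,2s]$. Take a link $ij$ as in the statement, of scale $s$, and suppose that neither endpoint is $s$-irregular.

If $\delta_{ij}\le s_0$, then $\chi_{ij}\ge\epsilon_0$. Otherwise $\chi_{ij}>s^a/2$. By (8) and $a\ge d$, in both cases $\chi_{ij}\ge\gamma K_0(2s)^d$. So some endpoint has degree above $K_0(2s)^d$. That endpoint is $2s$-irregular or has a link of scale at least $2s$.

Repeating this, we obtain a chain of adjacent links with increasing scales. It ends with a link of some scale $s'$ that has an $s'$- or $2s'$-irregular endpoint. The chain has total length at most $4s'$, so the ball of that endpoint contains $Y_i$ and $Y_j$.

**Case (b).** At a regular node $i$, all robust pairs have length at most $s_0$, and there are fewer than $K_0s_0^d$ of them. All other pairs at $i$ have net cost at least $\epsilon_0$. While $i$ has only robust links, (8) gives $\gamma_2k_{ij}\le\gamma_2k_i<\epsilon_0$. By induction over the rounds of best responses, $i$ never acquires a non-robust link.

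It now suffices to show that any link between two irregular nodes has its endpoints in one component. A robust link of length at most $s_0$ lies in the ball of either endpoint. A longer robust link satisfies condition 2, and so lies in a ball of $\mathcal U$.

For non-robust links, use induction on the round in which the link forms. Such a link $ij$ has a common neighbor $l$ in the preceding round. If $l$ is irregular, then $i,l,j$ lie in one component by induction. If $l$ is regular, then $\delta_{ij}\le2s_0$, so $Y_j$ lies in the ball of $i$. ∎

### D.3 Dimension One

Call $z\in\mathbb R$ a *cut* if no link of $\overline A$ has one endpoint in $(-\infty,z]$ and the other in $(z,\infty)$.

**Lemma D.4.** *In case (c), uniformly over $y$ and reference populations, there is a cut on each side of $y$ within distance $CL^2$ with probability at least $1-Ce^{-cL}$.*

*Proof.* By Lemma A.1, choose $L_0$ so that $P(E(z,L_0,\infty))\le1/2$ for every $z$ and reference population. For $L>L_0$, call $z$ *clear* if $[z-L_0,z+L_0]$ contains no node and $E(z,L_0,L)$ fails. This depends only on nodes within distance $(\Lambda+2)L$ of $z$.

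Conditioning an interval without fixed nodes to be empty gives another reference population. So if the interval contains no fixed node, $z$ is clear with probability at least $\frac12e^{-2\rho_+L_0}$.

Take $\lceil L\rceil$ points on each side of $y$, spaced $3(\Lambda+2)L$ apart. They are clear independently, and at most four of their intervals contain fixed nodes. With probability at least $1-Ce^{-cL}$, some point on each side is clear and $E(z,L,\infty)$ fails at all the points. By Lemma A.1(b), those clear points are cuts. ∎

### D.4 Conclusion of the Proof

Fix $Y_1=y$. We claim that, for some $\eta>0$, outside an increasing event of probability at most $Ce^{-cL^\eta}$ there is an insulated set $S$ with
$$\mathcal N_A(1,K)\subseteq S\qquad\text{and}\qquad\{Y_j:j\in S^+\}\subseteq B(y,L).\tag{9}$$

In case (c), let $S$ be the set of nodes between the two cuts of Lemma D.4. The absence of a cut in an interval is an increasing event.

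In cases (a) and (b), put $L'=L/(K+2)$, which we may assume exceeds $s_0$. By Lemma D.2, outside an event of the required kind, all components of $\mathcal U$ that meet $B(y,(K+1)L')$ have diameter at most $L'$. By Lemma D.3, all links at nodes in that ball then have length at most $L'$. Let $S$ consist of the nodes in $B(y,KL')$ and those in the components that meet it. This set is insulated by Lemma D.3 and satisfies (9).

By (P), the claim holds for all the populations in LM's theorem when $\epsilon$ is small. For integer $L$, (9) and Lemma D.1 give $\mathbf R_1\le L$. Also $\mathcal N_{A(H)}(1,K)\subseteq\mathcal N_A(1,K)$ for every $H$ containing node 1. By (9) and the Poisson tail bound, $|\mathcal N_A(1,K)|$ has uniformly bounded moments of all orders. Assumption 2 then gives the moment condition, and LM's theorem yields the variance bound and the CLT.

It remains to bound the variance of the number of links from below. Given all positions $Y$, each link indicator $A_{ij}$ is increasing in the shocks. By the Harris inequality their conditional covariances are nonnegative, so
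$$\mathrm{Var}\Big(\sum_{i<j}A_{ij}\Big)\ge\binom n2E\,\mathrm{Var}(A_{12}\mid Y).$$
On $\{\delta_{12}\le1\}$, an event of probability at least $c/n$, we have $P(A_{12}=1\mid Y)\ge P(\zeta_{12}>1)$.

By the moment bound, there is $m$ with $P(\max(k_1,k_2)\le m\mid Y_1,Y_2)\ge1/2$. This event and $\{\zeta_{12}\le-\gamma m\}$ are both decreasing in the shocks, and together they force $A_{12}=0$. Applying the Harris inequality given $Y$, and then averaging, gives
$$P(A_{12}=0\mid Y_1,Y_2)\ge\tfrac12P(\zeta_{12}\le-\gamma m)>0.$$
Hence $E\,\mathrm{Var}(A_{12}\mid Y)\ge c/n$, and the variance is at least $cn$. ∎
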